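# A Sharp Bound on the Gauss-Newton Error in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauss-Newton methods for Markov decision processes (MDPs) avoid the term of the Hessian that couples actions taken at different times. We determine the size of this term. For every MDP and every smooth policy class, it is dominated by a Fisher matrix in which each state is weighted by the standard deviation of the advantages still to come. The constant in the inequality is $2\sqrt6$ at every horizon, and it cannot be lowered. We also characterize all state-wise bounds on the term that remain valid when the state is given a memory of the past. The inequality leads to a Gauss-Newton method that needs no step size and never lowers the objective. Its explicit form is attracted to every non-degenerate local optimum, and converges quadratically at value consistent ones. For Gaussian policies satisfying gradient dominance with condition number $N$, the method comes within $\delta$ of its approximation floor in $O(N+\log\log(1/\delta))$ iterations.

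## 1 Introduction

Policy search methods solve an MDP by improving the parameters of a controller through local updates. Their speed depends on how well the update accounts for the curvature of the objective. The Hessian has two parts. One is an average over state-action pairs and can be estimated in the same way as the gradient. The other, written $\mathcal H_{12}+\mathcal H_{12}^\top$, is a double sum over time that records how changes to early and late decisions interact.

Furmston and Lever (2015) proposed two Gauss-Newton methods that avoid the second part. Their first method drops it. That method is super-linear when the policy class is *value consistent*, because the term then vanishes at a local optimum, but otherwise it may diverge. Their second method uses a more cautious matrix. It is locally convergent for every step size in $(0,2)$, but its rate is linear and can be arbitrarily slow. They expected the dropped term to be small whenever the policy class is rich.

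Later methods have continued to drop the term (Kordabad et al., 2022; Manivannan and Shuban, 2026). The available curvature bounds are worst-case constants (Yuan et al., 2022), or are specific to tabular policies and involve a distribution mismatch coefficient (Mei et al., 2021).

In non-linear least squares the situation is well understood. The dropped term is bounded by the residual, and damping by the norm of the residual stabilizes the method while preserving quadratic convergence (Fan and Yuan, 2005). This paper identifies the corresponding residual for an MDP. The contributions are the following.

- In Section 3 we bound $\mathcal H_{12}+\mathcal H_{12}^\top$, in the matrix order, by a weighted Fisher matrix with an optimal constant (Theorem 1). No assumption is made on mixing, coverage or the size of the features. We then characterize all safe state-wise bounds (Theorem 2), and show that the size of our weight is necessary (Theorem 3). The weight is at most of the order of the square root of the optimality gap (Theorem 4), which confirms the expectation above in quantitative form.
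- In Section 4 we derive a third Gauss-Newton method, which needs one additional critic. It has monotone ascent (Theorem 5), the local guarantees of both earlier methods (Theorem 6), and a global iteration bound of Newton type (Theorem 7).
- In Section 5 we relate the method to natural gradient ascent, Expectation Maximization and trust region methods.

All results concern exact expectations. Sampling error is not analysed.

## 2 Preliminaries and Background

### 2.1 Markov Decision Processes

We consider an MDP with transition kernel $P$, rewards $R(s,a)\in[0,R_{\max}]$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $V_{\max}=HR_{\max}$. The state and action spaces are general unless stated to be finite, and sums over them stand for integrals where appropriate.

A policy $\pi$ has objective $U=\sum_{t\ge1}\gamma^{t-1}\mathbb E R_t$, value functions $V$ and $Q$, and advantage $A=Q-V$. A subscript $t$ means evaluation at $(s_t,a_t)$, and $\mathbb E$ refers to trajectories of $\pi$. We write
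$$\mathbb E_s f=\sum_a\pi(a|s)f(s,a),\qquad \|f\|_s^2=\mathbb E_sf^2,\qquad \langle f\rangle=\sum_{t\ge1}\gamma^{t-1}\mathbb E f_t .$$
Thus $\langle\cdot\rangle$ is the sum against the discounted occupancy measure.

### 2.2 Gauss-Newton Policy Search

Let $\pi(a|s;w)$, $w\in\mathbb R^n$, be a parametric policy with finite Fisher matrix $G=\langle\nabla\log\pi\,\nabla^\top\log\pi\rangle$. Whenever the Hessian is mentioned, we assume that differentiation under the expectation is permitted. This is automatic for smooth positive policies in finite MDPs. Furmston and Lever (2015, Theorems 3 and 4) show that the Hessian is
$$\mathcal H=\mathcal A+\mathcal H_{12}+\mathcal H_{12}^\top,\qquad \mathcal A=\mathcal H_1+\mathcal H_2, \tag{1}$$
where
$$\mathcal H_1=\langle Q\,\nabla\log\pi\,\nabla^\top\log\pi\rangle,\qquad \mathcal H_2=\langle Q\,\nabla\nabla^\top\log\pi\rangle,\qquad \mathcal H_{12}=\langle\nabla\log\pi\,\nabla^\top Q\rangle .$$
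The sum $\mathcal A$ is unchanged if $Q$ is replaced by $A$. The first Gauss-Newton method preconditions the gradient by $-\mathcal A^{-1}$, and the second by $-\mathcal H_2^{-1}$.

For each state, fix a finite-dimensional space $\mathcal T_s$ of centred, square-integrable functions of the action. We require it to contain every directional score $u^\top\nabla\log\pi(\cdot|s)$. A *field* is a function $\psi$ with $\psi(s,\cdot)\in\mathcal T_s$ and $\langle\psi^2\rangle<\infty$. It defines a martingale $M_t=\psi_1+\dots+\psi_t$, with $M_0=0$, and a quadratic form
$$\mathcal C[\psi]=2\sum_t\gamma^{t-1}\mathbb E[M_{t-1}\psi_tA_t]=\sum_t\gamma^{t-1}\mathbb E\Big[R_t\Big(M_t^2-\sum_{i\le t}\psi_i^2\Big)\Big]. \tag{2}$$
For the second equality, replace $A_t$ by $Q_t$, using $\mathbb E_s\psi=0$, and expand $Q_t$ into rewards. The sums converge absolutely because $\sum_t\gamma^{t-1}\mathbb EM_t^2=H\langle\psi^2\rangle$. Applying the policy gradient theorem to $\nabla Q$ gives
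$$u^\top(\mathcal H_{12}+\mathcal H_{12}^\top)u=\mathcal C[u^\top\nabla\log\pi].$$

## 3 The Discarded Term of the Hessian

Section 3.1 gives the main inequality. Section 3.2 places it among all bounds of its kind, and Section 3.3 considers policies that are close to optimal.

### 3.1 The Domination Theorem

Let $\bar A(s,\cdot)$ be the orthogonal projection of $A(s,\cdot)$ onto $\mathcal T_s$, and put $r(s)=\|\bar A\|_s$. When the scores span $\mathcal T_s$, this is the Fisher length of the natural gradient that state $s$ would choose if it had the parameters to itself.

**Definition 1.** The *residuals* $\sigma(s)\ge0$ and $\sigma(s,a)\ge0$ are given by
$$\sigma(s)^2=\mathbb E\Big[\sum_t\gamma^{t-1}r(s_t)^2\,\Big|\,s_1=s\Big],\qquad \sigma(s,a)^2=\gamma\sum_{s'}P(s'|s,a)\,\sigma(s')^2 .$$

So $\sigma^2$ is the value function of the reward $r^2$, and it satisfies the Bellman equation
$$\sigma(s)^2=r(s)^2+\mathbb E_s\,\sigma(s,\cdot)^2 . \tag{3}$$
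Define a weight and a weighted Fisher matrix by
$$\omega(s,a)=\sqrt{2/3}\,\big(5\sigma(s)+\sigma(s,a)\big),\qquad \Omega=\langle\omega\,\nabla\log\pi\,\nabla^\top\log\pi\rangle . \tag{4}$$
The two coefficients in $\omega$ add up to $2\sqrt6$.

**Theorem 1 (Domination Theorem).** *Every field satisfies $|\mathcal C[\psi]|\le\langle\omega\psi^2\rangle$. In particular, at every parameter vector,*
$$-\Omega\;\preceq\;\mathcal H_{12}+\mathcal H_{12}^\top\;\preceq\;\Omega . \tag{5}$$
*The constant is optimal. If either inequality holds with the weight $c_1\sigma(s)+c_2\sigma(s,a)$ for all finite MDPs and Gibbs policies, then $c_1+c_2\ge2\sqrt6$.*

*Proof.* See Section A.1 in the Appendix.

A double sum over time is thus controlled by a single sum, with no factor of the horizon lost. The bound holds in each direction separately, including directions that matter only in rarely visited states.

### 3.2 All Safe Preconditioners

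In this subsection the MDP is finite, the policy is positive, and its Markov chain is irreducible.

Suppose that a record of the past is appended to the state. This changes none of $R$, $V$, $Q$ or $\sigma$, nor the occupancies of the original states. A general bound computed from these quantities must therefore survive the change. This leads us to *history-dependent fields*. In such a field, the element of $\mathcal T_{s_t}$ used at time $t$ may depend on the past, and it is zero after some finite time.

**Definition 2.** A family of quadratic forms $\mathcal B_s$ on $\mathcal T_s$ is *safe* if every history-dependent field satisfies
$$-\mathcal C[\psi]\le\sum_t\gamma^{t-1}\mathbb E\,\mathcal B_{s_t}[\psi_t].$$

A safe family gives a matrix $\mathcal B$ with $\mathcal A-\mathcal B\preceq\mathcal H$. The approximate Hessian $\mathcal A-\mathcal B$ then never understates the curvature at a maximum.

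**Theorem 2.** *Suppose that some $\mathcal T_s$ is non-zero. A family is safe if and only if there is a function $b\ge0$ on the states such that, with $\bar b(s,a)=\gamma\sum_{s'}P(s'|s,a)b(s')$,*
$$-2m\,\mathbb E_s[\psi A]+\mathbb E_s[\bar b\,(m+\psi)^2]\le b(s)m^2+\mathcal B_s[\psi]\qquad\text{for all } s,\ m\in\mathbb R,\ \psi\in\mathcal T_s. \tag{6}$$

*Proof.* See Section A.2 in the Appendix.

Taking $\psi=0$ shows that $b$ is the value function of some non-negative reward. Every safe preconditioner is therefore certified by a critic.

The ordinary critic $b=V$ certifies $\mathcal B_s[\psi]=\mathbb E_s[Q\psi^2]$, because then $\bar b\le Q$. This gives $\mathcal A-\mathcal B=\mathcal H_2$, which is the second Gauss-Newton method. Theorem 1 comes from the critic $b=\sqrt{2/3}\,\sigma$.

The next result shows that, in every such MDP, the residual determines the worst-case size of $\mathcal C$ relative to the Fisher form.

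**Theorem 3.** *Let each $\mathcal T_s$ contain all centred functions. Let $\lambda^*$ be the least constant for which $|\mathcal C[\psi]|\le\lambda^*\sum_t\gamma^{t-1}\mathbb E\psi_t^2$ holds for all history-dependent fields. Then*
$$\max_{s,a}\sqrt{1-\pi(a|s)}\;\sigma(s,a)\;\le\;\lambda^*\;\le\;4\max_{s,a}\sigma(s,a).$$

*Proof.* See Section A.3 in the Appendix.

For a particular parametrization, in an MDP that forgets its past quickly, $\Omega$ can still be an overestimate. Taking advantage of this would require further information about the dynamics.

### 3.3 Analysis near an Optimal Policy

Suppose that the scores span each $\mathcal T_s$. Differentiating the Bellman equation gives
$$\nabla V(s)=\mathbb E_s[A\nabla\log\pi]+\gamma\,\mathbb E[\nabla V(s_2)\,|\,s_1=s].$$
Hence $\sigma\equiv0$ exactly when every $V(s)$ is stationary. Furmston and Lever (2015, Theorem 7) prove that this holds at a local optimum of a value consistent class when the chain is ergodic. Without any such condition we have the following bound, in which $V^*$ and $Q^*$ are the optimal value functions.

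**Theorem 4 (Small residuals).** *Every policy satisfies*
$$\sigma(s)^2\le3V_{\max}\big(V^*(s)-V(s)\big),\qquad \sigma(s,a)^2\le3V_{\max}\big(Q^*(s,a)-Q(s,a)\big).$$
*If $\pi$ is Gaussian and $\mathcal T_s$ consists of the centred affine functions, then $V^*$ and $Q^*$ may be replaced by the value functions of a single Gaussian policy with the same covariance.*

*Proof.* See Section A.4 in the Appendix.

The square root cannot be improved. Take one state and two actions with rewards $1$ and $0$, and choose the second with probability $p$. The gap is $pH$, while Theorem 3 gives $\lambda^*\ge(1-p)\sqrt{\gamma pH}$.

## 4 A Third Gauss-Newton Method

### 4.1 The Method

From now on we assume that, for each $s$, all the log-ratios $\log[\pi(\cdot|s;w')/\pi(\cdot|s;w)]$ lie in a fixed finite-dimensional space. We take $\mathcal T_s$ to be that space, centred under the current policy.

Such a space always exists when there are finitely many actions. For a Gibbs policy it is spanned by the features and the constants. For a Gaussian policy with fixed covariance it is the space of affine functions, however the mean is parametrized.

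Theorem 1 says how much damping the first Gauss-Newton method needs. Put $\mathcal P=\Omega-\mathcal A$.

> **Explicit update**
> $$w^{\rm new}=w+\alpha\,\mathcal P(w)^{-1}\nabla U(w). \tag{7}$$

Far from an optimum $\mathcal P$ may be indefinite, and terms of third order matter. For a candidate $w'$, with policy $\pi'$, let
$$x=\log\frac{\pi'}{\pi},\qquad \psi=x-\mathbb E_sx,\qquad D(s)=\frac12\sum_a\big(\pi(a|s)+\pi'(a|s)\big)\,|x(s,a)|^3,$$
and define
$$\mathcal E(w';w)=\tfrac12\langle\omega\psi^2\rangle+10R_{\max}H^{3/2}\langle D\rangle . \tag{8}$$

> **Monotone update**
> $$w^{\rm new}\in\operatorname*{argmax}_{w'}\ \big\{\langle e^xA\rangle-\mathcal E(w';w)\big\}. \tag{9}$$

We assume that the maximum is attained. The objective in (9) has gradient $\nabla U$ and Hessian $-\mathcal P$ at $w'=w$. So (7) with $\alpha=1$ is one Newton step on (9).

Both updates are built from state-action averages under the current policy. Beyond the advantage, they need one further policy evaluation, with reward $r^2$. Any bounded overestimate of $r$ preserves the inequalities (5) and (10), since their proofs use $r$ only through (3) and $|\mathbb E_s[\psi A]|\le r(s)\|\psi\|_s$. For example, the second critic may be trained on $A^2$.

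### 4.2 Performance Guarantees and Analysis

#### 4.2.1 Monotone Ascent

**Theorem 5.** *For all $w$ and $w'$,*
$$\big|U(w')-U(w)-\langle e^xA\rangle\big|\le\mathcal E(w';w). \tag{10}$$
*Consequently the monotone update satisfies*
$$U(w^{\rm new})\ \ge\ \sup_{w'}\big\{U(w')-2\mathcal E(w';w)\big\}\ \ge\ U(w). \tag{11}$$

*Proof.* See Section A.5 in the Appendix.

By (11), one update achieves at least the value of a proximal problem posed on the true objective.

#### 4.2.2 Invariance

Under an affine change of parameters, $\Omega$ and $\mathcal A$ transform by the same congruence as a Hessian. Hence (7) is affine invariant. The update (9) refers only to policies, so it is invariant to every reparametrization.

The quantities $\nabla U$, $\mathcal A$ and $\Omega$ depend on the reward only through $A$, and are positively homogeneous in $A$. Therefore (7) is also unchanged by a positive scaling of the reward, by the addition of a constant, and by potential-based shaping. The second Gauss-Newton method lacks the last two properties.

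#### 4.2.3 Convergence Analysis

**Theorem 6 (Local convergence).** *Let the MDP be finite, and let the policy be positive and three times continuously differentiable. Suppose that $\nabla U(w^*)=0$ and that $\mathcal H(w^*)$ is negative-definite. Let $\eta$ be the spectral radius of $\mathcal H(w^*)^{-1}\Omega(w^*)$.*

1. *For every $\alpha\in(0,2)$, $w^*$ is a point of attraction of (7).*
2. *For $\alpha=1$, the asymptotic contraction factor is at most $2\eta/(1+2\eta)$.*
3. *If the scores span each $\mathcal T_s$ at $w^*$ and every $V(s)$ is stationary there, then convergence with $\alpha=1$ is quadratic.*

*Statements 2 and 3 also hold for any sequence of monotone updates that converges to $w^*$.*

*Proof.* See Section A.6 in the Appendix.

**Example.** Take an undiscounted problem with two steps, actions in $\{-1,0,1\}$, and the policy $\pi(a)\propto e^{wa}$ at both steps. The second state records $a_1$. The final reward is $c-a_1^2-a_2^2-\beta a_1a_2$, with $\beta\ge0$ and $c\ge2+\beta$. At the local optimum $w=0$,
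$$\mathcal A=-\tfrac49,\qquad \mathcal H=-\tfrac49(1+2\beta),\qquad \mathcal H_2=-\tfrac49(3c-4),\qquad \Omega\approx3.74\,\beta .$$
With unit step size the methods compare as follows.

| Method | Contraction factor | Behaviour |
|---|---|---|
| First | $2\beta$ | unstable for $\beta>1/2$ |
| Second | $1-\frac{1+2\beta}{3c-4}$ | factor tends to $1$ as $c$ grows |
| Third | $\approx1-\frac{1+2\beta}{1+8.42\beta}$ | factor is $0$ at $\beta=0$ and always below $0.77$ |

We now turn to global rates, in an arbitrary state space. Let $\pi(\cdot|s;w)=\mathcal N(f(s;w),I)$, where $f(s;\cdot)$ is $B$-Lipschitz for every $s$. Let $U^\circ$ be the supremum of the objective over all measurable mean functions.

Assume that $U$ is differentiable and that, for some $\mu>0$ and $\varepsilon\ge0$,
$$U^\circ-U(w)\le\frac{\|\nabla U(w)\|^2}{2\mu}+\varepsilon\qquad\text{whenever } U(w)\ge U(w_0). \tag{12}$$
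This is gradient dominance up to an approximation error. Conditions of this kind are studied by Bhandari and Russo (2024). No smoothness of the dynamics or of the reward is required.

**Theorem 7 (Global convergence).** *Let $N=\max\{1,\,2B^2HV_{\max}/\mu\}$. The monotone updates started at $w_0$ satisfy*
$$U^\circ-U\big(w_{\lceil600N\rceil+j}\big)\le2\varepsilon+V_{\max}\,4^{-(3/2)^j},\qquad j=0,1,2,\dots$$
*If $f$ is linear in $w$, the same bound holds for $w_{k+1}=w_k+u_k$, where*
$$u_k\in\operatorname*{argmax}_{B\|u\|\le1}\Big\{u^\top\nabla U(w_k)-\tfrac12u^\top\mathcal P(w_k)u-47V_{\max}\big(B\sqrt H\|u\|\big)^3\Big\}. \tag{13}$$

*Proof.* See Section A.7 in the Appendix.

Neither update uses $\mu$ or $\varepsilon$. For linear means, $B^2HV_{\max}$ is the worst-case smoothness constant, so $N$ is the usual condition number. The standard bound for gradient ascent is $O(N\log(V_{\max}/\delta))$ iterations. Theorem 7 gives $O(N+\log\log(V_{\max}/\delta))$, and $\mathcal H_{12}$ is never evaluated.

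The theorem counts policy evaluations. The inner problem (9) is in general not concave. The problem (13) reduces to an eigendecomposition and a one-dimensional search.

## 5 Relation to Existing Policy Search Methods

### 5.1 Natural Gradient Ascent

Natural gradient ascent (Kakade, 2002) gives the Fisher information of each state the weight $1$. For Gibbs and linear Gaussian policies, the second Gauss-Newton method gives it the weight $V(s)$. The matrix $\Omega$ uses a standard deviation instead. Bellman equations for variances go back to Sobel (1982).

Kordabad et al. (2022) suggest regularizing their approximate Hessian by a multiple of the Fisher matrix, and leave the multiple to be selected at each step. For stochastic policies, Theorem 1 supplies a multiple for each state.

Ge et al. (2026) relate the normalization of language model updates by the reward's standard deviation to the curvature of a per-prompt objective. The proof of (5) also applies to undiscounted episodes of bounded length. With deterministic dynamics, a binary final reward and full spaces $\mathcal T_s$, one has $\sigma(s)^2=V(s)(1-V(s))$. So the same standard deviation, taken at each prefix, controls the interaction between all tokens.

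### 5.2 Expectation Maximization and Trust Regions

Like Expectation Maximization (Dayan and Hinton, 1997), the update (9) maximizes a lower bound that touches the objective. The EM bound has curvature $\mathcal H_2$, which in general differs from $\mathcal H$ even at a value consistent optimum. Our bound is exact to second order whenever the residual vanishes.

The term $\langle e^xA\rangle$ is the surrogate of Schulman et al. (2015). They bound its error by a multiple of $H^2\max|A|$ times the largest KL divergence over states. Refinements use average divergences (Achiam et al., 2017; Li et al., 2022) or lower the power of the horizon (Li et al., 2025). These bounds retain a maximum over states in the leading term. Higher-order surrogates (Tang et al., 2020) keep the multiple sums that Gauss-Newton methods seek to avoid.

In (10) the leading term is an on-policy average with a local weight. For large steps the cubic term dominates, and the earlier bounds can then be smaller.

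## 6 Conclusions

An MDP has a residual that plays the role of the residual in least squares. It bounds the term that Gauss-Newton methods discard, with an optimal constant, and it is obtained from one policy evaluation. Damping by this residual gives one method with both the stability of the second Gauss-Newton method and the speed of the first. It remains to determine how accurately the second critic must be estimated, and to test the method empirically.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

We use the method of special functions for martingale inequalities (Burkholder, 1984), with the function $m^2\sigma(s)$.

**The inequality.** Put $\lambda=\sqrt{2/3}$. We claim that for every $s$, $m\in\mathbb R$ and $\psi\in\mathcal T_s$,
$$2|m|\,\big|\mathbb E_s[\psi A]\big|+\lambda\,\mathbb E_s\big[\sigma(s,\cdot)(m+\psi)^2\big]\le\lambda\sigma(s)m^2+\mathbb E_s[\omega\psi^2]. \tag{14}$$
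If $\sigma(s)=0$, the left side vanishes by (3). Otherwise write $\sigma=\sigma(s)$, $r=r(s)$ and $d(a)=\sigma(s,a)-\sigma$. Equation (3) says that
$$\mathbb E_sd=-\frac{r^2+\|d\|_s^2}{2\sigma}.$$
Since $\mathbb E_s\psi=0$,
$$\begin{aligned}\mathbb E_s\big[\sigma(s,\cdot)(m+\psi)^2\big]&=\sigma m^2-\frac{m^2(r^2+\|d\|_s^2)}{2\sigma}+2m\,\mathbb E_s[\psi d]+\mathbb E_s[\sigma(s,\cdot)\psi^2]\\&\le\sigma m^2-\frac{m^2r^2}{2\sigma}+2\sigma\|\psi\|_s^2+\mathbb E_s[\sigma(s,\cdot)\psi^2],\end{aligned}$$
where we used $2m\psi d\le m^2d^2/(2\sigma)+2\sigma\psi^2$. Also
$$2|m|\,\big|\mathbb E_s[\psi A]\big|\le2|m|\,r\,\|\psi\|_s\le\lambda\frac{m^2r^2}{2\sigma}+\frac{2\sigma}{\lambda}\|\psi\|_s^2 .$$
Add $\lambda$ times the first bound to the second. As $2\lambda+2/\lambda=5\lambda$, this gives (14).

Jensen's inequality gives $\gamma\sum_{s'}P(s'|s,a)\sigma(s')\le\sigma(s,a)$. Apply (14) conditionally on the history up to $s_t$, with $m=M_{t-1}$. This yields
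$$2\big|\mathbb E[M_{t-1}\psi_tA_t]\big|+\gamma\lambda\,\mathbb E[\sigma(s_{t+1})M_t^2]\le\lambda\,\mathbb E[\sigma(s_t)M_{t-1}^2]+\mathbb E[\omega_t\psi_t^2].$$
Multiply by $\gamma^{t-1}$ and sum over $t\le T$. The terms containing $\sigma M^2$ telescope. The initial one is zero and the final one is non-negative. Letting $T\to\infty$ gives $|\mathcal C[\psi]|\le\langle\omega\psi^2\rangle$.

**Optimality.** Replacing $R$ by $R_{\max}-R$ negates $\mathcal C$ and preserves $\sigma$. It is therefore enough to treat the upper inequality. Suppose that it holds with the weight $\tilde\omega=c_1\sigma(s)+c_2\sigma(s,a)$, and put $c=c_1+c_2$.

Consider finite binary trees. At an internal node $s$, the actions $a=\pm1$ are equally likely, lead to the two children, and pay $\varrho(s)a$. Leaves are absorbing and pay zero. Then $A=\varrho(s)a$ for every $\gamma$. Adding a constant to all rewards makes them non-negative without changing $A$.

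Under the tabular Gibbs parametrization, every field $\psi=\theta(s)a$ that vanishes at the leaves is a directional score. All the relevant sums are finite, so by continuity the assumed inequality also holds at $\gamma=1$. For a tree equipped with a field, define at $\gamma=1$
$$J(m)=\mathbb E\sum_t\big[2(m+M_{t-1})\psi_tA_t-\tilde\omega_t\psi_t^2\big].$$
By assumption, $J(0)\le0$ always. Let $k$ be the supremum of $J(1)$ over trees and fields with $\sigma(\text{root})=1$. The zero field shows that $k\ge0$.

Take any such tree, with value $J_0=J(1)$. Build a new tree whose root has parameters $\theta$ and $\varrho$, and whose two subtrees are copies of the old tree. In the copy reached by $a=\pm1$, multiply the rewards by $z_\pm=\sqrt{1-\varrho^2\pm2d}$ and the field by $m\pm\theta$. Here $\varrho$ and $d$ are small. The new root again has residual $1$, and by homogeneity
$$J(m)=2m\theta\varrho-\theta^2\Big(c_1+c_2\frac{z_++z_-}{2}\Big)+\frac{J_0}{2}\sum_\pm z_\pm(m\pm\theta)^2 . \tag{15}$$

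Taking $m=\varrho=d=0$ and $\theta=1$ gives $J_0\le c$. So $k$ is finite.

Now take $m=1$. The right side of (15) is at most $k$, and we may let $J_0\to k$. Scale $(\theta,\varrho,d)$ towards zero, and use
$$z_\pm=1\pm d-\tfrac12(\varrho^2+d^2)+O(|\varrho|^3+|d|^3).$$
The terms of second order give
$$2\theta\varrho-c\,\theta^2+k\Big(\theta^2+2d\theta-\frac{\varrho^2+d^2}{2}\Big)\le0\qquad\text{for all real }\theta,\varrho,d .$$
This forces $k>0$. The choice $\theta=1$, $d=2$, $\varrho=2/k$ gives $c\ge3k+2/k\ge2\sqrt6$. ∎

### A.2 Proof of Theorem 2

This is a storage function argument in the sense of Willems (1972).

Suppose that (6) holds. Apply it with $m=M_{t-1}$, multiply by $\gamma^{t-1}$, and telescope as in Section A.1. This proves safety.

Conversely, suppose that the family is safe. Define
$$W(s,m)=\sup_\psi\ \sum_t\gamma^{t-1}\mathbb E\big[-2(m+M_{t-1})\psi_tA_t-\mathcal B_{s_t}[\psi_t]\,\big|\,s_1=s\big],$$
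with the supremum over history-dependent fields. Then $W\ge0$. By scaling, $W(s,m)=m^2b(s)$ for $m\ne0$, where $b(s)=W(s,1)$.

We first show that $b(s)$ is finite. Choose $s^\circ$, $\psi^\circ\in\mathcal T_{s^\circ}$ and $a^\circ$ with $\psi^\circ(a^\circ)\ne0$. By irreducibility, there is a history of positive probability that reaches $s^\circ$, takes $a^\circ$, and later ends in $s$.

Use $\psi^\circ$ at that visit to $s^\circ$, an arbitrary field once the whole history has occurred, and zero everywhere else. Safety says that a fixed positive multiple of the continuation value from $(s,\psi^\circ(a^\circ))$ is at most a fixed multiple of $\mathcal B_{s^\circ}[\psi^\circ]$. Hence $b(s)<\infty$.

Now start from $(s,m)$ with $m\ne0$. Use any $\psi\in\mathcal T_s$ at the first step, and nearly optimal fields afterwards. Since $W(s',m')\ge b(s')m'^2$ for all $m'$, we obtain
$$b(s)m^2\ge-2m\,\mathbb E_s[\psi A]-\mathcal B_s[\psi]+\mathbb E_s[\bar b\,(m+\psi)^2].$$
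This is (6). The case $m=0$ follows by continuity. ∎

### A.3 Proof of Theorem 3

The arguments are those of martingale $H^1$–BMO theory (Garsia, 1973). Write $\|\psi\|^2=\sum_t\gamma^{t-1}\mathbb E\psi_t^2$ and $\bar\sigma=\max_{s,a}\sigma(s,a)$.

**Upper bound.** Let $S_t=\max_{i\le t}M_i^2$, with $S_0=0$. Then $M_{t-1}^2\le\sum_{i<t}(S_i-S_{i-1})$, so
$$\sum_t\gamma^{t-1}\mathbb E[M_{t-1}^2r(s_t)^2]\le\sum_i\gamma^{i-1}\mathbb E[(S_i-S_{i-1})\sigma(s_i,a_i)^2]\le\bar\sigma^2(1-\gamma)\sum_i\gamma^{i-1}\mathbb ES_i .$$
Doob's inequality $\mathbb ES_i\le4\mathbb EM_i^2$ bounds the right side by $4\bar\sigma^2\|\psi\|^2$. Cauchy–Schwarz in (2) then gives $|\mathcal C[\psi]|\le4\bar\sigma\|\psi\|^2$.

**Lower bound.** Fix a history ending in $s$ at time $t_0$, with discounted probability $p>0$. Fix a non-zero $g\in\mathcal T_s$.

Let $\psi'$ equal $g$ at the end of this history and zero elsewhere. On continuations of the history, let $\psi''_t=c\,g(a_{t_0})A_t$ for $t_0<t\le T$, and let $\psi''$ be zero elsewhere. Put $q=\mathbb E_s[g^2\sigma(s,\cdot)^2]$. As $T\to\infty$,
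$$\mathcal C[\psi'+\psi'']-\mathcal C[\psi'-\psi'']\to4pcq,\qquad \|\psi'\pm\psi''\|^2\to p\big(\|g\|_s^2+c^2q\big).$$
Thus $2cq\le\lambda^*(\|g\|_s^2+c^2q)$ for all $c>0$. Optimizing over $c$ gives $\lambda^*\ge\sqrt q/\|g\|_s$.

Finally take $g=\mathbf 1_a-\pi(a|s)$, for which $q/\|g\|_s^2\ge(1-\pi(a|s))\sigma(s,a)^2$. ∎

### A.4 Proof of Theorem 4

Let $g=A$ in the general case and $g=\bar A$ in the Gaussian case. Put $\lambda=1/(2V_{\max})$, and define $\pi'=\pi e^x$ by
$$x=\lambda g-\kappa(s),\qquad \kappa(s)=\log\mathbb E_se^{\lambda g}.$$

In the Gaussian case, $\pi'$ is a shifted Gaussian and $\kappa=\lambda^2\|g\|_s^2/2$. In the general case, $|\lambda g|\le1/2$, and $e^y\le1+y+\frac23y^2$ on that range. In both cases $0\le\kappa\le\frac23\lambda^2\|g\|_s^2$. Therefore
$$\mathbb E_s[Qx]=\lambda\|g\|_s^2-V(s)\kappa(s)\ge\frac{\|g\|_s^2}{3V_{\max}}\ge\frac{r(s)^2}{3V_{\max}} .$$

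Write $X_t=x_1+\dots+x_t$ and condition on $s_1=s$. Since rewards are non-negative,
$$V^{\pi'}(s)-V(s)=\sum_t\gamma^{t-1}\mathbb E[R_t(e^{X_t}-1)]\ge\sum_t\gamma^{t-1}\mathbb E[R_tX_t]=\sum_t\gamma^{t-1}\mathbb E[Q_tx_t]\ge\frac{\sigma(s)^2}{3V_{\max}} .$$
As $V^{\pi'}\le V^*$, this proves the first bound. The second follows by multiplying by $\gamma$ and averaging over the next state. ∎

### A.5 Proof of Theorem 5

We may assume $\langle D\rangle<\infty$. Let $\varphi(y)=e^y-1-y$, and put
$$\kappa(s)=-\mathbb E_sx=\mathbb E_s\varphi(x)\ge0,\qquad K_t=\sum_{i\le t}\kappa(s_i).$$
The log-likelihood ratio of the first $t$ steps is $X_t=M_t-K_t$.

**Step 1: the remainder.** We have $\langle e^xA\rangle=\langle(e^x-1)Q\rangle$. Expanding $Q$ into rewards and using (2) gives
$$U(w')-U(w)-\langle e^xA\rangle=\tfrac12\mathcal C[\psi]+\sum_t\gamma^{t-1}\mathbb E[R_tZ_t], \tag{16}$$
where
$$Z_t=\varphi(X_t)-\tfrac12M_t^2-\sum_{i\le t}\big(\varphi(x_i)-\tfrac12\psi_i^2\big).$$
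Since $\mathbb E\varphi(X_t)=\mathbb EK_t$ and $\mathbb EM_t^2=\sum_{i\le t}\mathbb E\psi_i^2$, the variable $Z_t$ has mean zero. Hence
$$|\mathbb E[R_tZ_t]|\le R_{\max}\,\mathbb E(-Z_t)_+ .$$

**Step 2: a pointwise bound.** The function $\chi(y)=\varphi(-|y|)$ is convex. It satisfies $\chi\le\varphi$, $|\chi'(y)|\le|y|$ and $\chi(y)\ge y^2/2-|y|^3/6$. So, for $K\ge0$,
$$\varphi(M-K)\ge\chi(M)-|M|K\ge\tfrac12M^2-\tfrac16|M|^3-|M|K .$$
Since $\psi=x+\kappa$, we also have
$$\varphi(x)-\tfrac12\psi^2\le\zeta:=\tfrac16e^x|x|^3+|x|\kappa .$$
Together these give
$$(-Z_t)_+\le\tfrac16|M_t|^3+|M_t|K_t+\sum_{i\le t}\zeta_i . \tag{17}$$

**Step 3: moments at one state.** The inequality $(e^x-1)x\le\frac12(1+e^x)x^2$ and Jensen's inequality give
$$\kappa\le\sum_a(\pi'-\pi)x\le D^{2/3}.$$
Both $\mathbb E_s|x|^3$ and $\mathbb E_s[e^x|x|^3]$ are at most $2D$. It follows that $\mathbb E_s\zeta\le(\frac13+2^{1/3})D\le1.6D$.

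Centring has norm at most $1$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^3$ is at most $2^{1/3}$. Thus $\mathbb E_s|\psi|^3\le4D$.

**Step 4: summing over time.** For $c_i\ge0$, Minkowski's inequality applied to the shifts of the sequence gives
$$\sum_t\gamma^{t-1}\Big(\sum_{i\le t}c_i\Big)^{3/2}\le(1-\gamma^{2/3})^{-3/2}\sum_t\gamma^{t-1}c_t^{3/2}\le\Big(\frac{3H}2\Big)^{3/2}\sum_t\gamma^{t-1}c_t^{3/2}.$$
We use the following result of Rio (2009): for $p>2$, a martingale started at zero with increments $\psi_i$ satisfies
$$\|M_t\|_{L^p}^2\le(p-1)\sum_{i\le t}\|\psi_i\|_{L^p}^2 .$$
Taking $p=3$ and $c_i=2\|\psi_i\|_{L^3}^2$, and then $c_i=\|\kappa(s_i)\|_{L^{3/2}}$, we get
$$\sum_t\gamma^{t-1}\mathbb E|M_t|^3\le4(3H)^{3/2}\langle D\rangle,\qquad \sum_t\gamma^{t-1}\mathbb EK_t^{3/2}\le(3H/2)^{3/2}\langle D\rangle .$$
By Hölder's inequality, the discounted sum of the expectations in (17) is at most
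$$\Big(\tfrac46\,3^{3/2}+\tfrac32\sqrt3\,4^{1/3}\Big)H^{3/2}\langle D\rangle+1.6H\langle D\rangle\le10H^{3/2}\langle D\rangle .$$
Combining this with (16) and Theorem 1 proves (10).

**Step 5: the update.** Let $F(w')$ be the objective in (9). By (10), for every $w'$,
$$U(w^{\rm new})-U(w)\ge F(w^{\rm new})\ge F(w')\ge U(w')-U(w)-2\mathcal E(w';w).$$
This is the first inequality in (11). The second follows by taking $w'=w$. ∎

### A.6 Proof of Theorem 6

Fix a basis, modulo constants, of the space of log-ratios at $s$. Its covariance matrix under $\pi(\cdot|s;w)$ is positive-definite and smooth in $w$. So $r^2$ and $\sigma^2$ are three times continuously differentiable, and $\mathcal P$ is continuous.

Put $S=-\mathcal H(w^*)$. By (1),
$$\mathcal P(w^*)=S+\Omega+\mathcal H_{12}+\mathcal H_{12}^\top .$$
Theorem 1 then gives
$$S\preceq\mathcal P(w^*)\preceq S+2\Omega(w^*)\preceq(1+2\eta)S .$$
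Hence $\mathcal P(w^*)^{-1}S$ has all its eigenvalues in $[(1+2\eta)^{-1},1]$. It is self-adjoint for the inner product defined by $S$.

With $v=w-w^*$, the update (7) reads
$$w^{\rm new}-w^*=\big(I-\alpha\mathcal P(w)^{-1}S\big)v+O(\|v\|^2).$$
Statements 1 and 2 follow, in the norm defined by $S$, from the continuity of $\mathcal P$.

In the setting of statement 3, the residuals vanish at $w^*$ by Section 3.3. Their squares are smooth and non-negative, so the residuals are $O(\|v\|)$. Then $\mathcal P(w)=S+O(\|v\|)$, and the last display is $O(\|v\|^2)$ when $\alpha=1$.

For a monotone update with a small step $u$, the first-order condition in (9) is
$$0=\nabla U(w)-\mathcal P(w)u+O(\|u\|^2),$$
uniformly for $w$ near $w^*$. Along a sequence converging to $w^*$, this first gives $\|u\|=O(\|v\|)$. It then gives $u=\mathcal P(w)^{-1}\nabla U(w)+O(\|v\|^2)$, so the same expansion applies. ∎

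### A.7 Proof of Theorem 7

Deriving rates from a proximal inequality follows Nesterov and Polyak (2006). Put
$$\Delta(w)=U^\circ-\varepsilon-U(w),\qquad y(w)=\sqrt{\Delta(w)_+/V_{\max}}\le1 .$$
Both updates are monotone: this is Theorem 5 for (9), and is shown in Step 1 for (13). Once $\Delta\le\varepsilon$ there is nothing left to prove. So consider an iterate $w$ with $\Delta(w)>\varepsilon$, and write $y=y(w)$. Then $U^\circ-U(w)\le2V_{\max}y^2$.

**Step 1: the cost of a move.** By Theorem 4, $\mathbb E\sigma(s_1)^2\le6V_{\max}^2y^2$. By Definition 1, $\gamma^{t-1}\mathbb E\sigma(s_t)^2\le\mathbb E\sigma(s_1)^2$. Therefore
$$\sum_t\gamma^{t-1}\mathbb E\sigma(s_t)\le\frac{\sqrt6\,V_{\max}y}{1-\sqrt\gamma}\le2\sqrt6\,HV_{\max}y .$$

Let $\|w'-w\|\le\ell\le1/B$, and put $\tau=B\ell\sqrt H$. At each state the mean moves by a distance $\nu\le B\ell\le1$. With $z$ standard normal, $\psi$ has the law of $\nu z$ under $\pi$. The log-ratio $x$ has the law of $\nu z-\nu^2/2$ under $\pi$, and of $\nu z+\nu^2/2$ under $\pi'$. By Cauchy–Schwarz, (3) and Minkowski's inequality,
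$$\mathbb E_s[\omega\psi^2]\le\sqrt{2/3}\,(5+\sqrt3)\,\sigma(s)\nu^2,\qquad D(s)\le\big(\|z\|_{L^3}+\tfrac12\big)^3\nu^3\le4.65\,\nu^3 .$$
So $\langle\omega\psi^2\rangle\le27V_{\max}y\tau^2$, and the cubic term in (8) is at most $46.5V_{\max}\tau^3$. By (11),
$$U(w^{\rm new})\ge U(w')-V_{\max}\big(27y\tau^2+100\tau^3\big). \tag{18}$$

Now let $f$ be linear, and put $u=w'-w$. The second-order Taylor polynomial of $\langle e^xA\rangle$ is $u^\top\nabla U+\frac12u^\top\mathcal Au$, and $\langle\omega\psi^2\rangle=u^\top\Omega u$. The third derivative of a Gaussian average of $A$, along a unit shift of the mean, is at most
$$V_{\max}\,\mathbb E|z^3-3z|\le\sqrt6\,V_{\max}.$$
Taking $\ell=\|u\|$, the Taylor error is therefore at most $\frac12V_{\max}\tau^3$.

It follows from (10) that the objective in (13) is a lower bound on $U(w')-U(w)$. It vanishes at $u=0$, and it falls short by at most $u^\top\Omega u+94V_{\max}\tau^3$. So (13) is monotone and also satisfies (18).

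**Step 2: a comparison point.** Put $g=\sqrt{\mu/(2V_{\max})}$. By (12), $\|\nabla y\|\ge g$ at every point of the superlevel set where $y>0$.

Given $0<h\le y$, let $\ell=h/g$. For $0<g'<g$, minimize $y(w')+g'\|w'-w\|$ over the closed ball of radius $\ell$ about $w$. The minimizer lies in the superlevel set. If it were interior with $y(w')>0$, a small step along $-\nabla y$ would improve it. Hence either $y(w')=0$ or $y(w')\le y-g'\ell$.

Letting $g'\uparrow g$ and using compactness, the ball contains a point with $y(w')\le y-h$. Since $\tau\le\sqrt N h$, inequality (18) gives, for $y'=y(w^{\rm new})$,
$$y'^2\le(y-h)^2+27Nyh^2+100N^{3/2}h^3\qquad\text{for }0<h\le\min\{y,N^{-1/2}\}. \tag{19}$$

**Step 3: the two phases.** Let $q=127N^{3/2}y$. While $q>1/2$, choose
$$h=\min\Big\{\frac1{108N},\ \frac{\sqrt y}{20N^{3/4}}\Big\}.$$
This choice is admissible in (19). Each of the last two terms there is at most $yh/4$, and $(y-h)^2\le y^2-yh$. Thus $y'^2\le y^2-yh/2$, and so $y'\le y-h/4$.

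Each such iteration lowers either $y$ by $1/(432N)$ or $\sqrt y$ by $1/(160N^{3/4})$. Since $y\le1$, there are at most $432N+160N^{3/4}\le600N$ of them.

Once $q\le1/2$, choose $h=y$. Then (19) gives $y'^2\le qy^2$, so the next value of $q$ is at most $q^{3/2}$. After $j$ further iterations,
$$\Delta\le V_{\max}q^2\le V_{\max}\,4^{-(3/2)^j}.$$
This proves the theorem. ∎
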